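# A projective cutting plane approach to vertex growth in multiplicative and concave programming of fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Outer approximation methods minimize a product of $m$ positive convex functions, or a Lipschitz concave function of $m$ variables, on a compact convex set by maintaining the vertices of one enclosing polytope. Branch-and-bound methods may instead cover the feasible region by unrelated simplices. We show that, for fixed $m$, the restriction to a single polytope costs only a polylogarithmic factor on every instance. Suppose that $S$ simplices suffice to prove $\epsilon$-optimality, and let $L$ be the number of bits of relative precision required. A randomized algorithm with exactly solved convex subproblems then generates $O(SL^{m+1}\ln^m(SL))$ vertices in expectation over its whole run. This is within a factor $O(L^{2m+1})$ of every outer approximation method whose polytopes are simple. For general concave objectives a factor $L^{m-O(\sqrt m)}$ over $S$ is unavoidable. By contrast, the deepest cut algorithm of Oliveira and Ferreira, with extreme solutions of its subproblems, can lose a factor of order $\epsilon^{-(m-3)/4}$ on products of $m\ge4$ functions.

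**Keywords** Global optimization · Multiplicative programming · Outer approximation · Vertex enumeration · Hilbert geometry

## 1 Introduction

The subject of this paper is the number of vertices needed to minimize a product of $m$ convex functions by outer approximation. In the $m$-dimensional *outcome space*, where the vector of factors takes its values, the logarithm of the product is concave and the feasible region can be taken convex. The question therefore belongs to concave minimization in low dimension [7].

Two families of methods are in common use. Outer approximation encloses the feasible region in a polytope, which is refined by cuts and searched by vertex enumeration [5,12]. Branch-and-bound divides the region into cells and bounds the objective on each of them [11,17]. The two are combined in [4]. The weakness of the first family is that $k$ cuts can produce on the order of $k^{\lfloor m/2\rfloor}$ vertices [14]. Oliveira and Ferreira [16] generate *deepest cuts* by a maximin subproblem. In their experiments few vertices appear, and the running time grows more slowly with $m$ than that of the branch-and-bound method of [17]. This raises the question of whether some choice of cuts keeps the vertices as few as the instance permits, and makes outer approximation competitive with branch-and-bound on all instances.

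Worst-case results are available for the uniform approximation of a convex set with error $\epsilon$. Euclidean deepest cuts achieve it in $O(\epsilon^{-(m-1)/2})$ iterations [1], but this does not bound the vertices by the same quantity. Arya, Arya, da Fonseca and Mount [2], improving on [3], construct an approximating polytope with $O(\epsilon^{-(m-1)/2})$ faces of all dimensions. They list bounds that depend on the given body among the open problems.

For a given pair of nested convex polytopes, Mitchell and Suri [15] and Clarkson [6] find an intermediate polytope whose number of facets is within a logarithmic factor of the minimum. Beyond dimension three this does not control the other faces. Closest to our work, Vernicos and Walsh [18] use [3] to relate the number of flags needed to approximate a convex body to the volume growth of its Hilbert geometry. Their theorem concerns the exponent of $1/\epsilon$ in uniform approximation. In optimization the accuracy required varies greatly along the boundary, and all intermediate polytopes must be paid for.

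We give an outer approximation algorithm whose expected total number of vertices, for fixed $m$, is within a polylogarithmic factor of the least number of simplices that prove $\epsilon$-optimality (Theorem 5). These simplices may overlap and may be chosen with full knowledge of the instance. Up to a constant, their number is a lower bound for branch-and-bound with affine underestimators in the outcome space, and for outer approximation with simple polytopes. As a geometric consequence, a cover of a convex set by simplices inside a strictly larger convex set can be replaced by one convex polytope of nearly the same complexity (Theorem 6). Subproblems are assumed to be solved exactly, and the constants depend on $m$.

The algorithm measures the depth of a cut in Hilbert's projective metric on an upper level set of the objective. Each subproblem yields a pencil of valid cuts, from which one is drawn at random. We prove that a ball of bounded radius in this metric receives only polylogarithmically many vertices in expectation, although the pencils are chosen adaptively. Several ingredients are borrowed. The balls are Macbeath regions [13], used for polytope approximation in [2,3]. Their count in Theorem 2 is a discrete counterpart of a volume estimate in [18]. Random offsets that behave like exponential variables were used by Kelner and Spielman [10] to bound shadows of polytopes.

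Sect. 2 defines the benchmark and proves a covering theorem. Sect. 3 develops and analyses the algorithm. Sect. 4 contains lower bounds for all outer approximations and for deepest cuts, and Sect. 5 concludes.

**Notation.** Vector inequalities are componentwise, $\mathbf 1:=(1,\dots,1)$, and $|\cdot|$ is the Euclidean norm. The letter $c$ denotes positive constants that depend only on $m$ and may change between occurrences. For a closed convex set $C$, the cone of affine functions that are nonnegative on $C$ is $C^*$. Its nonzero elements are positive on $\operatorname{int}C$. A *simplex* is the convex hull of at most $m+1$ points. A *flag* of a polytope is a maximal chain of faces. An $m$-dimensional polytope is *simple* if every vertex lies on exactly $m$ facets. We write $\mathcal H^j$ for $j$-dimensional volume.

## 2 Preliminary results

The convex multiplicative problem is

$$(P_M)\ \left|\ \begin{array}{l}\text{minimize }\ \prod_{i=1}^m f_i(x)\\ \text{subject to }\ x\in\Omega,\end{array}\right.$$

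where $\Omega\subset\mathbb R^n$ is nonempty, compact and convex, and the $f_i:\mathbb R^n\to\mathbb R$ are convex and positive on $\Omega$. Put $f:=(f_1,\dots,f_m)$. Let $\mathcal P^0:=\{y:\underline y\le y\le\overline y\}$, with $0<\underline y<\overline y$, contain the image of an optimal solution, and define

$$\mathcal F:=\{y\in\mathcal P^0:\ f(x)\le y\text{ for some }x\in\Omega\}.$$

Let $\phi(y):=\sum_i\phi_i(y_i)$, where $\phi_i$ is the logarithm on $[\underline y_i,\infty)$, continued to the left by its tangent. The logarithm of the optimal value of $(P_M)$ is then the optimal value $\phi^\star$ of

$$(P_{\mathcal F})\ \left|\ \begin{array}{l}\text{minimize }\ \phi(y)\\ \text{subject to }\ y\in\mathcal F.\end{array}\right.$$

An absolute error $\epsilon$ in $(P_{\mathcal F})$ corresponds to a factor $\exp(\epsilon)$ in $(P_M)$.

We study $(P_{\mathcal F})$ under the following assumptions alone. The set $\mathcal F$ is nonempty, compact and convex. It lies in a box $\mathcal P^0$ with nonempty interior and sides at most $D$. The function $\phi:\mathbb R^m\to\mathbb R$ is concave, and $|\phi(y)-\phi(y')|\le K\|y-y'\|_\infty$. For $(P_M)$ one can take $K=\sum_i1/\underline y_i$. Fix $0<\epsilon\le KD$ and put

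$$L:=\log_2(4KD/\epsilon).$$

An *$\epsilon$-certificate* is a polytope containing $\mathcal F$ on which $\phi\ge\phi^\star-\epsilon$. An outer approximation method has a lower bound of accuracy $\epsilon$ exactly when its polytope is an $\epsilon$-certificate. Our benchmark allows more freedom:

$$S:=\text{the least number of simplices in }\{y:\phi(y)\ge\phi^\star-\epsilon\}\text{ whose union contains }\mathcal F.$$

**Theorem 1**

i) *Every $\epsilon$-certificate has at least $S$ flags. If it is simple, it has at least $S/m!$ vertices.*

ii) *Let $\mathcal F$ be covered by $N$ polytopes, each given by at most $2m$ inequalities. Suppose that for each such polytope $Q$ meeting $\mathcal F$ there is a half-space $H\supset Q\cap\mathcal F$ with $\phi\ge\phi^\star-\epsilon$ on $Q\cap H$. Then $S\le cN$.*

iii) *$S\le c\,2^{mL}$.*

*Proof* The barycentric subdivision of a polytope has one simplex per flag, and a simple polytope has $m!$ flags per vertex. This gives i). By Carathéodory's theorem a polytope is the union of the simplices spanned by its vertices. Each $Q\cap H$ has at most $c$ vertices, which gives ii). For iii), divide each side of $\mathcal P^0$ into $\lceil KD/\epsilon\rceil$ equal parts and apply ii) to the resulting boxes. □

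Part ii) applies to the leaves of any simplicial or rectangular branch-and-bound tree in which cells are discarded by infeasibility or by affine underestimators.

For a closed convex set $C\supset\mathcal F$ and $\tau>1$, define

$$\mathcal N_\tau(C):=\{y:\ g+\tau(y-g)\in C\text{ and }g-\tau(y-g)\in C\text{ for some }g\in\mathcal F\}.$$

Such a point $g$ is a *witness* of $y$. The conditions are jointly convex in $(y,g)$, so $\mathcal N_\tau(C)$ is convex.

By a *ball* we mean a closed ball $A$ of radius $6$ for some norm $\|\cdot\|_A$. It is *adapted* to $C$ if $A\subset\operatorname{int}C$ and every function $\psi=\ln(a/b)$ with nonzero $a,b\in C^*$ satisfies

$$|\langle\nabla\psi(y),z\rangle|\le\|z\|_A\qquad(y\in A,\ z\in\mathbb R^m).\tag{1}$$

**Theorem 2** *Let $C$ be compact and convex, with $\mathcal F+[-\eta,\eta]^m\subset C$ and $0<\eta\le2D$. If $\mathcal F$ is covered by $N$ simplices contained in $C$, then $\mathcal N_2(C)$ is covered by at most $cN\log_2^m(4D/\eta)$ balls adapted to $C$.*

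*Proof* For $g\in\mathcal F$, let $\|\cdot\|_g$ be the norm with unit ball $(C-g)\cap(g-C)$. By the separation theorem,

$$\|z\|_g\le\alpha\iff|\langle\nabla\ell,z\rangle|\le\alpha\,\ell(g)\ \text{ for all }\ell\in C^*.\tag{2}$$

The set $A_g:=\{y:\|y-g\|_g\le3/4\}$ has radius $6$ for the norm $8\|\cdot\|_g$. On it, every nonzero $\ell\in C^*$ satisfies $\ell(y)\ge\ell(g)/4$, and hence $|\langle\nabla\ln\ell(y),z\rangle|\le4\|z\|_g$. Thus $A_g$ is adapted to $C$.

Intersect the given simplices with $\mathcal P^0$ and decompose them as in Theorem 1. This gives a cover of $\mathcal F$ by at most $cN$ simplices in $C\cap\mathcal P^0$. Consider one of them, with vertices $p_0,\dots,p_m$, repeated if necessary. Choose a convex representation $g=\sum_i\lambda_ip_i$ for each point of $\mathcal F$ in it. Put

$$\delta:=\frac1{(m+1)(1+D/\eta)},$$

and classify these points by the integers $\lfloor\log_{13/12}(\lambda_i+\delta)\rfloor$, $i=0,\dots,m$. Each integer takes at most $c\log_2(4D/\eta)$ values. The one belonging to a largest $\lambda_i$ takes at most $c$ values, since that coefficient is at least $1/(m+1)$. There are therefore at most $c\log_2^m(4D/\eta)$ classes. Select one point in each.

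Let $g'=\sum_i\lambda_i'p_i$ be the selected point in the class of $g$, and let $\ell\in C^*$. Since $\|p_i-g'\|_{g'}\le D/\eta$, relation (2) gives $0\le\ell(p_i)\le(1+D/\eta)\ell(g')$. Therefore

$$|\ell(g)-\ell(g')|\le\frac1{12}\sum_i(\lambda_i'+\delta)\ell(p_i)\le\frac16\ell(g').$$

If $y\in\mathcal N_2(C)$ has witness $g$, then $|\ell(y)-\ell(g)|\le\ell(g)/2$. Hence

$$|\ell(y)-\ell(g')|\le\Big(\frac7{12}+\frac16\Big)\ell(g')=\frac34\ell(g'),$$

and $y\in A_{g'}$ by (2). □

## 3 The projective approach

The algorithm never constructs the simplices or the balls of Theorem 2. It uses only cuts of the form $\ln(a/b)\ge\xi$ with $a,b\in C^*$. These are linear inequalities, and (1) controls them on all adapted balls at once. Changing $\xi$ generally rotates the hyperplane, so that different parts of it move by different amounts.

### 3.1 Separation problem

Let $C$ be closed and convex, and let its interior contain $\mathcal F$ and a point $v$. Membership of $v$ in $\mathcal N_8(C)$ is decided by the convex program

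$$(P_v)\ \left|\ \begin{array}{l}\text{minimize }\ |p^+-g-8(v-g)|^2+|p^--g+8(v-g)|^2\\ \text{subject to }\ g\in\mathcal F,\quad p^+,p^-\in C.\end{array}\right.$$

Its minimum is attained, because $\mathcal F$ is compact and $C$ is closed. For $(P_M)$, the constraint on $g$ is written as $x\in\Omega$, $f(x)\le g$, $g\in\mathcal P^0$.

**Theorem 3** *If the optimal value of $(P_v)$ is zero, then $v\in\mathcal N_8(C)$. Otherwise an optimal solution yields nonzero $a,b\in C^*$ such that $\psi:=\ln(a/b)$ satisfies*

$$\psi(v)=0,\qquad\psi>1/10\ \text{ on }\mathcal F.\tag{3}$$

*Proof* The first assertion is the definition of $\mathcal N_8(C)$. Suppose that the value is positive, let $(g,p^+,p^-)$ be optimal, and define

$$w^\pm:=p^\pm-\big(g\pm8(v-g)\big),\qquad\ell^\pm(y):=\langle w^\pm,y-p^\pm\rangle.$$

The optimality conditions in $p^\pm$ say that $\ell^\pm\in C^*$. The condition in $g$ says that the affine function

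$$y\mapsto\ell^+\big(y+8(v-y)\big)+\ell^-\big(y-8(v-y)\big)$$

is maximized over $\mathcal F$ at $g$. Its value there is $-|w^+|^2-|w^-|^2<0$. With $\Delta:=\ell^+(v)-\ell^-(v)$, this means that

$$8\Delta+9\ell^-<7\ell^+\quad\text{on }\mathcal F.$$

Set $a:=\ell^++\max\{-\Delta,0\}$ and $b:=\ell^-+\max\{\Delta,0\}$. Then $a,b\in C^*$ and $a(v)=b(v)$. If $\Delta\le0$, we have $9b<7\ell^++8|\Delta|\le8a$ on $\mathcal F$. If $\Delta>0$, we have $8b<7a$ on $\mathcal F$, which again gives $9b<8a$. In particular $a\ne0$, so $b(v)=a(v)>0$. Since $\ln(9/8)>1/10$, (3) follows. □

### 3.2 Master problem

The master problem is to minimize $\phi$ over the current polytope $\mathcal P^k$. It is solved by inspecting the vertices, which can be maintained by adjacency lists [5]. We first count these vertices without any assumption about the objective or about the rule that selects the cuts.

At iteration $k=0,1,\dots$, the process either stops or selects affine functions $a_k,b_k$ that are positive on $\mathcal P^k$. These decisions may depend measurably on the entire past. A new independent number $U_k$, uniform on $[0,1]$, is then drawn, and we set

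$$\begin{gathered}\psi_k:=\ln(a_k/b_k),\qquad q_k:=1+\ln(k+1),\qquad\xi_k:=\frac{2-U_k^{1/q_k}}{20},\\ \mathcal P^{k+1}:=\{y\in\mathcal P^k:\ a_k(y)\ge\exp(\xi_k)\,b_k(y)\}.\end{gathered}\tag{4}$$

The cut is thus $\psi_k\ge\xi_k$, with $1/20\le\xi_k\le1/10$.

**Theorem 4** *Suppose that the process (4) always stops after at most $N\ge1$ cuts and that its polytopes are nonempty.*

i) *With probability one, all the polytopes are simple.*

ii) *Let $A$ be a fixed ball, and suppose that every $\psi_k$ satisfies the inequality (1) at all points of $A\cap\mathcal P^k$. Then the expected number of points of $A$ that are a vertex of at least one $\mathcal P^k$ is at most $c(1+\ln N)^m$.*

*Proof* i) Since $\xi_k$ has a density, the new hyperplane almost surely misses the vertices of $\mathcal P^k$. Each new vertex is then a transversal intersection with an edge. By induction, exactly $m$ of the defining inequalities are active at every vertex, and their normals are independent.

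ii) Fix a face $\Phi$ of $\mathcal P^0$ of dimension $d\ge1$, and let $A'$ be the intersection of $A$ with the relative interior of $\Phi$. We count the vertices in $A'$. All gradients below are taken along $\Phi$.

Let $\sigma\subset\Phi$ be a $j$-dimensional face of $\mathcal P^k$ that meets $A'$. It is defined in $\Phi$ by exactly $d-j$ active cuts. Let $J_\sigma(y)$ be the $(d-j)$-dimensional volume of the parallelepiped spanned by their gradients $\nabla\psi_i(y)$, with $J_\sigma=1$ when $j=d$. On the hyperplane of cut $i$,

$$\nabla\psi_i(y)=\frac{\nabla a_i-\exp(\xi_i)\nabla b_i}{a_i(y)}.$$

These gradients are therefore independent and orthogonal to $\sigma$.

Let $\mu_j^k$ be the sum, over all such faces, of the measures $J_\sigma^{-1}\,d\mathcal H^j$ on $\sigma\cap A'$. For $j<d$, let $\nu_j^k$ be the contribution to $\mu_j^{k+1}$ of the faces lying on cut $k$, and put $\nu_j:=\sum_k\nu_j^k$. Let $\nu_d$ be $\mathcal H^d$ restricted to $A'$. Once created, a face can only shrink, and it keeps its defining cuts. Hence

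$$\mu_j^k\le\nu_j\quad\text{for all }j,k.\tag{5}$$

A new $j$-face has the form $\sigma'=\sigma\cap\{\psi_k=\xi_k\}$ for a $(j+1)$-face $\sigma$. It satisfies $J_{\sigma'}=J_\sigma|\nabla_\sigma\psi_k|$, where $\nabla_\sigma$ is the gradient along $\sigma$. Let $\pi_k$ be the density of $\xi_k$, and let $\mathbb E_k$ denote expectation conditional on everything before the draw of $U_k$. The coarea formula on each $\sigma$ gives

$$\mathbb E_k\,\nu_j^k(A')\le\int\pi_k(\psi_k(y))\,d\mu_{j+1}^k(y).\tag{6}$$

We next compare the creation of faces with their destruction. For $s:=2-20\xi\in[0,1]$ we have $\pi_k(\xi)=20q_ks^{q_k-1}$ and $\Pr(\xi_k>\xi)=s^{q_k}$. If $s\ge1/8$, then $s^{q_k-1}\le8s^{q_k}$. If $s<1/8$, then $s^{q_k-1}\le(k+1)^{-2}$. With $q:=1+\ln N$, it follows that for every real $\xi$,

$$\pi_k(\xi)\le20q\big(8\Pr(\xi_k>\xi)+(k+1)^{-2}\big).$$

A point $y\in\mathcal P^k$ is removed exactly when $\xi_k>\psi_k(y)$. Thus (6) implies

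$$\mathbb E_k\,\nu_j^k(A')\le20q\Big(8\,\mathbb E_k\,\mu_{j+1}^k(\mathcal P^k\setminus\mathcal P^{k+1})+(k+1)^{-2}\mu_{j+1}^k(A')\Big).$$

The sets $\mathcal P^k\setminus\mathcal P^{k+1}$ are disjoint, and $\sum_k(k+1)^{-2}<2$. Taking expectations, summing over the iterations and using (5), we obtain $\mathbb E\,\nu_j(A')\le200q\,\mathbb E\,\nu_{j+1}(A')$. Applying this for $j=0,\dots,d-1$ yields

$$\mathbb E\sum_v\frac1{J_v}\le(200q)^d\,\mathcal H^d(A'),\tag{7}$$

where the sum runs over all vertices ever created in $A'$.

For such a vertex $v$, consider the linear map $z\mapsto(\langle\nabla\psi_i(v),z\rangle)_i$ formed from its $d$ active cuts. Its determinant on the direction space of $\Phi$ has absolute value $J_v$. The diameter of $A$ is $12$, so by (1) this map sends $A'-v$ into a cube of side $12$. Hence $J_v\,\mathcal H^d(A')\le12^d$.

If $\mathcal H^d(A')>0$, inequality (7) now bounds the expected number of vertices in $A'$ by $(2400q)^d$. If $\mathcal H^d(A')=0$, it shows that almost surely there are none. Summing over the faces of $\mathcal P^0$, and adding its $2^m$ vertices, completes the proof. □

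### 3.3 Global algorithm

The algorithm works in phases. A phase with parameter $t$ starts with a lower bound of accuracy $t$ and ends with one of accuracy $t/2$.

**Algorithm $A_P$**

**Step 0:** Set $k:=0$ and $t:=2KD$.

**Step 1:** Solve the master problem. Set $\gamma:=\min_{\mathcal P^k}\phi-t$ and $C:=\{y:\phi(y)\ge\gamma\}$. Declare all vertices untested.

**Step 2:** While $\mathcal P^k$ has an untested vertex, choose any such vertex $v$ and solve $(P_v)$. If the value is zero, accept $v$ and store its witness. Otherwise set $v^k:=v$, obtain $a_k,b_k$ from Theorem 3, form $\mathcal P^{k+1}$ by (4), declare its new vertices untested, and set $k:=k+1$.

**Step 3:** Set $t:=t/2$. If $t>\epsilon$, go to Step 1. Otherwise stop and return the witness of a vertex that minimizes $\phi$ on $\mathcal P^k$.

**Theorem 5** *Under the assumptions of Sect. 2, and with exact solutions of the problems $(P_v)$, Algorithm $A_P$ has the following properties.*

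i) *It always stops after at most $cSL^{m+1}$ cuts. Its last polytope is an $\epsilon$-certificate, and it returns $g\in\mathcal F$ with $\phi(g)\le\phi^\star+\epsilon$.*

ii) *The expected number of vertices generated during the whole run, and the expected number of problems $(P_v)$ solved, are at most*

$$c\,S\,L^{m+1}\ln^m(SL).$$

iii) *The last polytope is almost surely simple, and its expected number of vertices is at most $cSL^m\ln^m(SL)$.*

*Proof* The phase parameters are the numbers $t=2^{1-j}KD>\epsilon$, $j=0,1,\dots$, and there are at most $L$ of them. In each phase the polytopes lie in $\operatorname{int}C$, so Theorem 3 applies. By (3) and (4), each cut removes $v^k$ and retains $\mathcal F$.

For each phase parameter define the deterministic compact convex set

$$C_t:=\{y\in\mathcal P^0+[-2D,2D]^m:\ \phi(y)\ge\phi^\star-t\}.$$

It contains $\mathcal F+[-t/K,t/K]^m$. Since $t>\epsilon$, it also contains the intersections with $\mathcal P^0$ of the $S$ simplices of an optimal cover. These intersections are a union of at most $cS$ simplices. By Theorem 2 we can fix a family $\mathcal A_t$ of at most $cSL^m$ balls, adapted to $C_t$, that covers $\mathcal N_2(C_t)$.

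We show by induction that the polytope $\mathcal P$ at the start of phase $t$ satisfies

$$\min_{\mathcal P}\phi\ge\phi^\star-t,\qquad\mathcal P\subset\mathcal N_2(C_t).\tag{8}$$

For $t=2KD$ both relations follow from the Lipschitz condition, with any $g\in\mathcal F$ as witness. Assume (8) for phase $t$ and all earlier phases. Then

$$\phi^\star-2t\le\gamma\le\phi^\star-t,$$

so $C_t\subset C$. The sets $C_t$ shrink from one phase to the next. Consequently all functions $a_k,b_k$ generated in this phase *or earlier* belong to $C_t^*$, and the corresponding $\psi_k$ satisfy (1) on every ball of $\mathcal A_t$.

Let $v^k$ and $v^l$, $k<l$, be vertices rejected in phase $t$ that lie in the same ball $A\in\mathcal A_t$. We have $\psi_k(v^k)=0$ and $\psi_k(v^l)\ge1/20$. By (1), $\|v^k-v^l\|_A\ge1/20$. Comparing volumes, $A$ contains at most $241^m$ such vertices. The phase therefore ends after at most $cSL^m$ cuts.

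At its end all vertices lie in the convex set $\mathcal N_8(C)$, and so does the whole polytope. Let $y$ be a point of the polytope, with witness $g$. Concavity gives

$$\phi\big(g\pm2(y-g)\big)\ge\tfrac34\phi(g)+\tfrac14\gamma\ge\phi^\star-t/2,$$

so $y\in\mathcal N_2(C_{t/2})$. It also gives $\phi(y)\ge\frac78\phi(g)+\frac18\gamma$. If $y$ is a best vertex, then $\phi(y)\le\phi^\star\le\phi(g)$ and

$$\phi(g)-\phi(y)\le\frac{\phi(y)-\gamma}7\le\frac{2t}7<\frac t2.$$

This proves (8) for $t/2$. In the last phase $t/2\le\epsilon$, and i) follows.

Now fix $t$ and stop the process at the end of phase $t$. Theorem 4 applies to every ball of $\mathcal A_t$, with $N\le cSL^{m+1}$. Since $SL\ge2$, we have $1+\ln N\le c\ln(SL)$. By (8), every vertex present at any moment of phase $t$ lies in one of these balls. The expected number of such vertices is thus at most $cSL^m\ln^m(SL)$. For the last phase this gives iii). Each vertex is tested at most once per phase, so summation over the phases gives ii). □

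By Theorem 1 iii), the bound in ii) is at most $cSL^{2m+1}$. The expected vertex count of $A_P$ is therefore within a factor $cL^{2m+1}$ of the vertex count of every simple $\epsilon$-certificate. The same holds for the number of leaves of every branch-and-bound tree covered by Theorem 1 ii). For certificates that are not simple, the comparison is with their number of flags.

The result also has a purely geometric form.

**Theorem 6** *Let $\mathcal F$ be a nonempty compact convex subset of a cube of side $D$. Let $C$ be closed and convex, with $\mathcal F+[-\eta,\eta]^m\subset C$ and $0<\eta\le D$. Put $L:=\log_2(4D/\eta)$, and let $S$ be the least number of simplices in $C$ that cover $\mathcal F$. Every polytope between $\mathcal F$ and $C$ has at least $S$ flags, and some simple polytope between them has at most $cSL^m\ln^m(SL)$ flags.*

*Proof* Define

$$\phi(y):=\min\Big\{\eta,\ \inf\{\ell(y):\ \ell\in C^*,\ \|\nabla\ell\|_1=1\}\Big\}.\tag{9}$$

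This function is concave, with $K=1$. It equals $\eta$ on $\mathcal F$, and $C=\{\phi\ge0\}$. For $\epsilon=\eta$, the $\epsilon$-certificates are exactly the polytopes between $\mathcal F$ and $C$. Apply Theorems 1 i) and 5 iii). □

## 4 Lower bounds

### 4.1 The cost of a single polytope

For general concave objectives, the exponent of $L$ in Theorems 5 and 6 is optimal up to $O(\sqrt m)$. The midpoint argument below is the hiding set method of [9].

**Theorem 7** *Let $m\ge4$ and $r:=\lfloor\sqrt m\rfloor$. There are instances of $(P_{\mathcal F})$, with objective (9) and arbitrarily large $L$, for which $S\le cL^{r-1}$ and every $\epsilon$-certificate has at least $L^{r(r-1)}/c$ facets.*

*Proof* Put $B:=4m(m+1)$, fix an integer $h\ge2$, and split the first $r^2$ coordinates into $r$ blocks of size $r$. For each block and each $\beta\in\mathbb Z_+^r$ with sum $h$, form the point with entries $B^{\beta_j}$ in that block and zeros elsewhere. Call these points *generators*, and let $Q$ be their convex hull. Define

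$$\mathcal F:=(Q+\mathbb R_+^m)\cap[0,B^h]^m,\qquad C:=\frac Q{m+1}-\mathbf1+\mathbb R_+^m.$$

The hypotheses of Theorem 6 hold with $\eta=1$ and $D=B^h$, so $h\le L\le ch$.

By Carathéodory's theorem, every point of $\mathcal F$ dominates $p/(m+1)$ for some generator $p$. The boxes $\{y:p/(m+1)\le y\le B^h\mathbf1\}$ therefore cover $\mathcal F$, and they lie in $C$. Hence $S\le ch^{r-1}$.

Now choose in *every* block a nonnegative integer vector with sum $h-1$, and denote their concatenation by $\alpha$. Let $y(\alpha)$ have entries $2B^{\alpha_j}$ in the first $r^2$ coordinates and zeros elsewhere. Let $w$ have entries $B^{-\alpha_j}$ in those coordinates and zeros elsewhere. For every generator $p$, some exponent exceeds the corresponding entry of $\alpha$, so $\langle w,p\rangle\ge B$. Thus $\langle w,y\rangle\ge B/(m+1)-m=3m$ on $C$, whereas $\langle w,y(\alpha)\rangle\le2m$. It follows that $y(\alpha)\notin C$.

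If $\alpha\ne\alpha'$, their componentwise maximum has sum at least $h$ in some block. The midpoint of $y(\alpha)$ and $y(\alpha')$ then dominates a generator and belongs to $\mathcal F$. No inequality valid for $\mathcal F$ can therefore exclude both points. A certificate must exclude all $\binom{h+r-2}{r-1}^r\ge h^{r(r-1)}/c$ points $y(\alpha)$, so it has at least this many facets. □

On these instances the ratio of facets to $S$ is at least $L^{(r-1)^2}/c$, while $\ln(SL)\le c\ln L$. A simple polytope has at least as many vertices as facets, so the bound applies to its vertices too.

### 4.2 Deepest cuts

The algorithm of [16] computes a minimizer $y^k$ of the product on $\mathcal P^k$. It then finds $w^k$ maximizing

$$\min_{x\in\Omega}\langle w,f(x)-y^k\rangle\quad\text{over}\quad w\ge0,\ \langle\mathbf1,w\rangle=1,\tag{10}$$

and adds the cut $\langle w^k,y\rangle\ge\min_{x\in\Omega}\langle w^k,f(x)\rangle$. We assume that $w^k$ is an extreme point of the set of maximizers, which is automatic when the maximizer is unique. The following construction adapts Nemirovski's example for Kelley's method [8, Chap. XV] to the product objective.

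**Theorem 8** *Let $m\ge4$ and let $\epsilon>0$ be sufficiently small. There is a problem $(P_M)$, with $f_i(x)=x_i$ and $\mathcal P^0\subset[1/2,2]^m$, for which $2m-1$ cuts give an $\epsilon$-certificate, but the deepest cut algorithm with extreme solutions of (10) needs at least $\epsilon^{-(m-3)/4}/c$ cuts to reach one.*

*Proof* Let $d:=(1,-1,0,\dots,0)$ and $Z:=\{\mathbf1,d\}^\perp$. Write $y=(1+s)\mathbf1+\alpha d+z$ with $z\in Z$. Put $r:=\sqrt{\epsilon/(2m)}$ and

$$\theta(y):=-s+\max\Big\{0,\ \frac{|\alpha|}m-\epsilon,\ \frac{|z|-r}m\Big\}.$$

The inequality $\theta\le0$ consists of three kinds of linear cuts:

- the *floor* $s\ge0$;
- the two *side cuts* $s\ge\pm\alpha/m-\epsilon$;
- the *conical cuts* $s\ge(\langle\omega,z\rangle-r)/m$, for unit vectors $\omega\in Z$.

As inequalities in $y$, all have nonnegative coefficients with sum one. Thus $\theta$ is convex and nonincreasing, and $\theta(y+\tau\mathbf1)=\theta(y)-\tau$. For a small $\rho>0$ depending only on $m$, define

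$$\underline y:=\mathbf1-\rho(2,2,1,\dots,1),\qquad\overline y:=2\cdot\mathbf1,\qquad\Omega:=\{x:\ \underline y\le x\le3\cdot\mathbf1,\ \theta(x)\le0\}.$$

Then $\mathcal F=\{y\in\mathcal P^0:\theta(y)\le0\}$. Put $\zeta:=(\alpha d+z)/(1+s)$. Points $y\ge\underline y$ with product at most one tend uniformly to $\mathbf1$ as $\rho\to0$. Choose $\rho\le1/4$ so that they lie in $[1/2,3/2]^m$ and satisfy $|s|\le1/(4m^2)$ and $|\zeta|\le1/2$. Since $\mathbf1\in\Omega$, the box $\mathcal P^0$ contains all optimal solutions. The entries of $\zeta$ sum to zero, so Taylor's formula gives

$$\big|\phi(y)-m\ln(1+s)+|\zeta|^2/2\big|\le|\zeta|^3\qquad(y\in\mathcal P^0,\ |\zeta|\le1/2).\tag{11}$$

To obtain a small certificate, add to $\mathcal P^0$ the floor, both side cuts, and the $2(m-2)$ conical cuts given by an orthonormal basis of $Z$ and its negatives. Take a point of this polytope with $\phi\le0$. For small $\epsilon$ we have $m\epsilon\le r$, and hence

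$$|\zeta|^2\le m(r+ms)^2\le2mr^2+2m^3s^2\le\epsilon+ms/2.$$

By (11), $\phi\ge m\ln(1+s)-|\zeta|^2\ge-\epsilon$ at this point. Therefore $-\epsilon\le\phi^\star\le0$, and these $2m-1$ cuts give an $\epsilon$-certificate.

We next identify the deepest cuts. If $y\in\mathcal P^0\setminus\mathcal F$, then $0<\theta(y)\le2\rho$. Near the point $y+\theta(y)\mathbf1$, the set $\Omega$ coincides with $\{\theta\le0\}$. The maximizers in (10) are the normalized inner normals of $\Omega$ at that point, that is, the elements of $-\partial\theta(y)$. An extreme maximizer therefore gives one of the listed cuts. It can give the floor only if $y$ is *central*, meaning that $|\alpha|\le m\epsilon$ and $|z|\le r$.

Consider the $(m-3)$-dimensional sphere

$$Y:=\{(1-\epsilon)\mathbf1+z:\ z\in Z,\ |z|=r+\epsilon\}\subset\mathcal P^0.$$

On $Y$ we have $\phi\le m\ln(1-\epsilon)<\phi^\star-\epsilon$, so an $\epsilon$-certificate is disjoint from $Y$. The side cuts retain $Y$. A conical cut removes only the points with $\langle\omega,z\rangle>r-m\epsilon$. These form a cap of angular radius at most $c\sqrt{\epsilon/r}\le c\epsilon^{1/4}$. At least $\epsilon^{-(m-3)/4}/c$ conical cuts are thus needed to remove $Y$.

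It remains to show that the floor is not generated while $\mathcal P^k$ meets $Y$. Suppose that $\mathcal P^k$ meets $Y$ and that $y^k$ is central. Since $y^k_3\ge1-\rho$, we have $s\ge-\rho-r$. For small $\epsilon$, the two points obtained from $y^k$ by changing $\alpha$ to $\pm2m\epsilon$ therefore lie in $\mathcal P^0$. They satisfy the conical cuts of $\mathcal P^k$. They also have a smaller product than $y^k$, because $y_1y_2=(1+s+z_1)^2-\alpha^2$. Both side cuts must then be present, so $s\ge|\alpha|/m-\epsilon$ at $y^k$.

Lowering $s$ to this value does not increase $\phi$. For small $\epsilon$, (11) gives

$$\begin{aligned}\phi(y^k)&\ge m\ln(1-\epsilon)+|\alpha|-\frac{2\alpha^2+r^2}{2(1-\epsilon)^2}-2r^3\\&\ge m\ln(1-\epsilon)-\frac{r^2}{2(1-\epsilon)^2}-2r^3.\end{aligned}$$

On the other hand, every $y\in Y$ satisfies

$$\phi(y)\le m\ln(1-\epsilon)-\frac{(r+\epsilon)^2}{2(1-\epsilon)^2}+2r^3.$$

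Hence $\phi(y^k)-\phi(y)\ge r\epsilon-4r^3=r\epsilon(1-2/m)>0$, which contradicts the choice of $y^k$. □

On these problems $S\le c$, so Algorithm $A_P$ generates only $O(\log^{m+2}(1/\epsilon))$ vertices in expectation.

## 5 Conclusions

In fixed dimension, and with exact subproblems, the vertex growth of outer approximation can be controlled instance by instance. Randomized projective cuts bring the expected total number of vertices within a polylogarithmic factor of the smallest simplicial proof of $\epsilon$-optimality. For Lipschitz concave objectives and $m\ge4$, the worst-case cost of insisting on one polytope lies between the orders $L^{(\lfloor\sqrt m\rfloor-1)^2}$ and $L^{2m+1}$. The deepest cut algorithm of [16], with extreme subproblem solutions, has no such guarantee for $m\ge4$.

The constants obtained are large, and no computational experiments are reported. The objective in Theorem 7 is not a product, so a smaller overhead for products is not excluded. Whether a deterministic choice within each pencil achieves the same bounds is left open.
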